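# Polynomial-Time Splitting Algorithms for Exact Sparse Solutions with Linearly Many Spikes, Sines and Chirps in Prime Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ be an odd prime. By Tao's uncertainty principle, a vector of length $m$ has at most one representation by fewer than $m/2$ spikes and sines. The known polynomial-time algorithms, however, have worst-case guarantees only up to about $\sqrt m$ terms. We close this gap for exact data, meaning right-hand sides given as vectors over the cyclotomic field $\mathbb Q(e^{2\pi\sqrt{-1}/m})$. A deterministic splitting alternating algorithm lists all solutions with at most $(2-\sqrt2)m$ nonzero entries in time polynomial in the bit length of the input. Supports and coefficients are otherwise arbitrary. A second algorithm treats any concatenation of the $m+1$ mutually unbiased bases formed by spikes and chirps. In polynomial time it recovers every solution with at most $(m+1)/4$ nonzero entries, which is the exact uniqueness threshold of the full dictionary. For a fixed number of blocks it lists all solutions with at most $(m-1)/2$ nonzero entries. The method also interpolates a $t$-term rational polynomial from $2s+2t$ values at prescribed points, $s$ of which may be wrong, in time polynomial in the degree bound and the input length. No stability under noise is claimed.

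## 1. Introduction

Separating a signal into components that are sparse in different bases is a basic task in signal processing. It leads to the problem

$$\min\{\|x\|_0:\ y=Ax\},\qquad A=[\Phi_1,\dots,\Phi_p],\tag{1.1}$$

where the blocks are $m\times m$ orthogonal or unitary matrices and $\|x\|_0$ is the number of nonzero entries of $x$. For unstructured matrices the problem is NP-hard [20]. The standard structured example is the dictionary of spikes and sines, in which the identity is concatenated with the Fourier matrix [8]. When $m$ is prime, any $m$ of its columns are linearly independent [21], so a solution with $K<m/2$ nonzero entries is the unique sparsest one. This gives no efficient way of finding the solution. We first recall what existing methods guarantee.

(i) *Coherence-based methods.* For two blocks with mutual coherence $\mu$, $\ell_1$-minimization succeeds if $K<(\sqrt2-\frac12)/\mu$ [10], and there are similar bounds for more blocks [13]. Zhao and Sun [23] recently proposed splitting alternating algorithms, which look for the partition of $y$ among the blocks by thresholding one block at a time. Their convergence conditions also force $K=O(1/\mu)$. Since $\mu\ge m^{-1/2}$, all these guarantees stop at $K=O(\sqrt m)$.

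(ii) *Prony-type methods.* For spikes and sines of any length, the ProSparse algorithm of Dragotti and Lu [9] lists all solutions with $s$ spikes and $t$ sines when $st<m/2$, and hence when $K<\sqrt{2m}$. This is the closest earlier result. It applies Prony's method to a window that contains no spike. The same problem is studied in computer algebra as sparse interpolation with errors [6, 16, 17]. Kaltofen and Pernet [16] showed that $2s+2t$ suitable values determine the polynomial in characteristic zero. The known efficient decoders need a block or progression of samples that is free, or nearly free, of errors.

(iii) *Random supports and selected columns.* Much larger sparsity is possible when the support is random [5, 18]. For worst-case supports, Bourgain et al. [4] proved a restricted isometry property of order $m^{1/2+\varepsilon_0}$, with a small $\varepsilon_0>0$, for a specially selected set of chirps. Their result does not cover the spikes and sines or the full chirp dictionary of [2].

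The premise of [23] is that an algorithm tailored to the block structure should outperform general-purpose methods. We show that in prime dimension, with exact data, splitting raises the worst-case guarantee from order $\sqrt m$ to the uniqueness threshold and beyond.

Put $\zeta=e^{2\pi\sqrt{-1}/m}$ and

$$\Phi_c=(\zeta^{ci^2+ij})_{0\le i,j<m}\quad(0\le c<m),\qquad \Phi_\infty=I.\tag{1.2}$$

After normalization these are $m+1$ mutually unbiased bases [1, 22], and $\Phi_0$ is the Fourier matrix. Rescaling columns does not affect sparsity, so we omit the normalization. The entries of $y$ are given exactly, as rational combinations of $1,\zeta,\dots,\zeta^{m-2}$, and time is counted in bit operations. For an odd prime $m$ we obtain deterministic polynomial-time algorithms with the following guarantees.

| Blocks | Sparsity | Output |
|---|---|---|
| $[I,\Phi_0]$ | $K\le(2-\sqrt2)m\approx0.586m$ | all $K$-sparse solutions (Theorem 3.5) |
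| a fixed number of blocks (1.2) | $K\le(m-1)/2$ | all $K$-sparse solutions (Theorem 5.7) |
| any number of blocks (1.2) | $K\le(m+1)/4$ | the unique $K$-sparse solution, if one exists (Theorem 5.7) |

Thus (1.1) is solved whenever its optimal value lies in the stated range. To our knowledge, no worst-case polynomial-time guarantee at linear sparsity was known for these dictionaries. The unknown coefficients range over the whole field $\mathbb Q(\zeta)$, with no prior bound on their size, so a single equation cannot encode several unknowns.

The main idea is to measure errors by their divisibility by $\zeta-1$. In this metric the two blocks decouple to leading order. Each subsystem becomes a Reed–Solomon decoding problem, and every alternating sweep gains one digit of the solution.

Reduction modulo $\zeta-1$ is the classical tool for proving Chebotarev's theorem and Tao's principle [11, 21]. Digit-by-digit lifting is also standard, both for linear systems [7] and for codes over rings [12]. Our contribution is the splitting that makes lifting possible when the supports in all blocks are unknown.

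Section 2 describes the two-block algorithm and Section 3 analyzes it. Sections 4 and 5 do the same for many blocks. Section 6 gives applications to real orthogonal matrices and to sparse interpolation.

## 2. Two-block splitting algorithm

### 2.1. Notation

Let $m$ be an odd prime, $\mathbb L=\mathbb Q(\zeta)$ and $\lambda=\zeta-1$. For $z\in\mathbb L\setminus\{0\}$, let $v(z)$ be the exponent of $m$ in the norm of $z$, and put $v(0)=\infty$. Then $v$ is a discrete valuation with $v(\lambda)=1$. The ring $\mathcal O=\{z:v(z)\ge0\}$ has residue field $\mathbb F_m$, and the residue map $z\mapsto\bar z$ sends $\zeta$ to $1$. For a vector, $v$ denotes the minimum over its entries.

Every $z\in\mathbb L$ has a unique $\lambda$-adic expansion $\sum_n z^{[n]}\lambda^n$ with digits in $\{0,\dots,m-1\}$. We identify digits with elements of $\mathbb F_m$. The truncation $z^{<n}$ keeps the terms with exponent less than $n$. Valuations and truncations are computable in time polynomial in $|n|$ and the length of $z$. Both digits and truncations of vectors are taken entrywise, so every digit of a $t$-sparse vector is $t$-sparse.

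Put $\theta_j=(\zeta^j-1)/\lambda$, so that $\bar\theta_j=j$. For $0\le k<m$ define moments and differences by

$$M_k(b)=\sum_j b_j\theta_j^k,\qquad \Delta_k(a)=\sum_{i=0}^k(-1)^{k-i}\binom ki a_i,$$

with $0^0=1$. For $0\le\kappa\le m$ we use two codes over $\mathbb F_m$:

$$\mathcal B_\kappa=\Big\{d:\sum_j d_jj^k=0\ \text{ for }k<\kappa\Big\},\qquad \mathcal A_\kappa=\{d:\Delta_k(d)=0\ \text{ for }\kappa\le k<m\}.$$

The first is the Reed–Solomon code of redundancy $\kappa$. By Newton's formula, the second consists of the values of the polynomials of degree less than $\kappa$, so it is the Reed–Solomon code of redundancy $m-\kappa$.

### 2.2. Algorithm description

Consider $y=a+\Phi_0b$. Since $\zeta^{ij}=(1+\lambda\theta_j)^i$, this system is equivalent to

$$\Delta_k(y)=\Delta_k(a)+\lambda^kM_k(b),\qquad 0\le k<m.\tag{2.1}$$

The factor $\lambda^k$ makes the sines $\lambda$-adically smaller as $k$ grows. We therefore cut (2.1) at an index $\kappa$. The first $\kappa$ equations are used to update $b$, and the others to update $a$.

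We may clear denominators and assume $y\in\mathbb Z[\zeta]^m$. Let $h\ge1$ bound the moduli of all conjugates of the entries of $A$ and $y$, and put

$$B=\lceil m^2\log_2(mh)\rceil.\tag{2.2}$$

We obtain $h$ by summing absolute values of coefficients, so $B$ is polynomial in the input length. We call the following procedure the *two-block splitting digit algorithm* (TSDA).

**TSDA.** Input $y$, sparsity levels $s,t$ and a cut $\kappa$.

- **S1** Set $n=-B-\kappa$ and $\mathcal L=\{(0,0)\}$.
- **S2** Replace each $(a,b)\in\mathcal L$ by all pairs $(a,b+\lambda^nd)$, where $d$ is a digit vector with $\|b+\lambda^nd\|_0\le t$ and
$$M_k(d)\equiv\lambda^{-n-k}\Delta_k(y-a-\Phi_0b)\pmod\lambda\qquad(0\le k<\kappa).$$
- **S3** Replace each $(a,b)\in\mathcal L$ by all pairs $(a+\lambda^{n+\kappa}d,b)$, where $d$ is a digit vector with $\|a+\lambda^{n+\kappa}d\|_0\le s$ and
$$\Delta_k(d)\equiv\lambda^{-n-\kappa}\Delta_k(y-a-\Phi_0b)\pmod\lambda\qquad(\kappa\le k<m).$$
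- **S4** If $n<B$, increase $n$ by one and return to S2. Otherwise, solve $Ax=y$ on the support of each pair in $\mathcal L$ and output the solutions found.

**Remark 2.1.** A pair is discarded if a right-hand side in S2 or S3 lies outside $\mathcal O$. The congruences prescribe the syndrome of $d$ for $\mathcal B_\kappa$ and $\mathcal A_\kappa$, respectively. In S2 the vector $b$ has digits only below position $n$, so $\operatorname{supp}(b+\lambda^nd)=\operatorname{supp}b\cup\operatorname{supp}d$. Hence $\|d\|_0\le t$, and likewise $\|d\|_0\le s$ in S3.

## 3. Analysis of TSDA

We begin with the published decoding results that we use.

**Lemma 3.1** ([14, 19]). *Consider a Reed–Solomon code over $\mathbb F_q$ of length $\ell\le q$ and redundancy $\rho$. Its nonzero words have weight greater than $\rho$. Let $0\le t\le\ell$. All vectors of weight at most $t$ with a given syndrome can be listed deterministically in time polynomial in $q$ if*

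$$(\ell-t)^2>\ell(\ell-\rho-1).\tag{3.1}$$

*If $2t\le\rho$, there is at most one such vector, and the Berlekamp–Massey algorithm finds it.*

The next lemma is the Johnson bound. We need it over the infinite alphabet $\mathbb L$.

**Lemma 3.2.** *Assume (3.1). A family of $t$-sparse vectors in $\mathbb L^\ell$, any two of which differ in more than $\rho$ positions, has at most $\ell^2$ members.*

*Proof.* Let the family have $L\ge2$ members, so that $\gamma=\ell-\rho-1\ge0$. Choose $\ell-t$ zero positions of each member. Two of these sets share at most $\gamma$ positions. The Cauchy–Schwarz inequality gives

$$L^2(\ell-t)^2/\ell\le L(\ell-t)+L(L-1)\gamma.$$

Hence $L\big((\ell-t)^2-\ell\gamma\big)\le\ell^2$. The second factor is a positive integer by (3.1). $\square$

The following lemma shows that the two subsystems decouple. Part (iii) is Tao's principle. We include its proof because Section 6 uses it over another field.

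**Lemma 3.3.** *Let $r=e+\Phi_0f$ with $e,f\in\mathbb L^m$.*

(i) *If $v(f)\ge n$ and $v(e)\ge n+\kappa$, then $\lambda^{-n-k}\Delta_k(r)\equiv M_k(\lambda^{-n}f)\pmod\lambda$ for $k<\kappa$.*

(ii) *If $v(f)\ge n+1$ and $v(e)\ge n+\kappa$, then $\lambda^{-n-\kappa}\Delta_k(r)\equiv\Delta_k(\lambda^{-n-\kappa}e)\pmod\lambda$ for $k\ge\kappa$.*

(iii) *Any $m$ columns of $[I,\Phi_0]$ are linearly independent.*

*Proof.* Apply (2.1) to $r$. In (i) the omitted term is $\lambda^{-n-k}\Delta_k(e)$, whose valuation is at least $\kappa-k\ge1$. In (ii) it is $\lambda^{k-n-\kappa}M_k(f)$, whose valuation is at least $k-\kappa+1\ge1$.

For (iii), suppose that $e+\Phi_0f=0$ is a nontrivial relation with $\|e\|_0+\|f\|_0\le m$. We may take it over $\mathbb L$, and necessarily $f\ne0$. Put $\kappa=\|f\|_0$. If $v(e)\ge v(f)+\kappa$, then (i) with $n=v(f)$ gives a nonzero word of $\mathcal B_\kappa$ of weight at most $\kappa$. Otherwise (ii) with $n=v(e)-\kappa$ gives a nonzero word of $\mathcal A_\kappa$ of weight at most $m-\kappa$. Both contradict Lemma 3.1. $\square$

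**Lemma 3.4.** *Let $A$ have $m$ rows, let $A$ and $y$ have entries in $\mathbb Z[\zeta]$, and define $B$ by (2.2). Suppose that a complex vector $x$ solves $Ax=y$ and that the columns on its support are independent. Then each nonzero $x_j$ lies in $\mathbb L$ and satisfies $|v(x_j)|\le B$.*

*Proof.* By Cramer's rule, $x_j$ is a quotient of two nonzero determinants of order at most $m$ over $\mathbb Z[\zeta]$. Their conjugates have modulus at most $(mh)^m$. Their norms are thus nonzero integers of modulus at most $2^B$, so both valuations lie in $[0,B]$. $\square$

**Theorem 3.5.** *Let $m$ be an odd prime and $y\in\mathbb L^m$. Let $0\le s,t\le m$ be integers with*

$$(m-s)^2+(m-t)^2>m(m-1).\tag{3.2}$$

*For a suitable cut $\kappa$, TSDA lists all complex solutions of $y=a+\Phi_0b$ with $\|a\|_0\le s$ and $\|b\|_0\le t$ in deterministic polynomial time. In particular, all solutions with at most $(2-\sqrt2)m$ nonzero entries can be listed in deterministic polynomial time.*

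*Proof.* Choose an integer $\kappa$ with

$$m-1-\frac{(m-t)^2}{m}<\kappa<1+\frac{(m-s)^2}{m}.$$

It exists because the interval has length greater than one by (3.2), and it lies in $[0,m]$. The two inequalities are (3.1) for $\mathcal B_\kappa$ at radius $t$ and for $\mathcal A_\kappa$ at radius $s$. Condition (3.2) also implies $s+t\le m$. Hence Lemmas 3.3(iii) and 3.4 apply to every solution $(a^*,b^*)$ in question.

We claim that, on entering S2 with index $n$, the list contains

$$\big((a^*)^{<n+\kappa},\ (b^*)^{<n}\big).$$

For $n=-B-\kappa$ both truncations vanish. Assume the claim for $n$. By Lemma 3.3(i), the digit $(b^*)^{[n]}$ satisfies the congruences in S2. Once it is added, the error in $b$ has valuation at least $n+1$. By Lemma 3.3(ii), the digit $(a^*)^{[n+\kappa]}$ then satisfies the congruences in S3. Truncations obey the sparsity constraints, so the claim holds for $n+1$.

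After the last sweep the truncations contain all digits up to position $B$. By Lemma 3.4 they have the same supports as $a^*$ and $b^*$, so S4 outputs $(a^*,b^*)$.

It remains to bound the list, which may branch at every step. Regard the pairs produced by successive steps as a rooted tree. Fix a depth, and keep only the nodes at that depth, called leaves, together with their ancestors. Call two leaves *$b$-separated* if their paths diverge in a step S2, and *$a$-separated* if they diverge in a step S3.

Two $b$-separated leaves have, at one digit position, distinct digit vectors with the same syndrome for $\mathcal B_\kappa$. Their $b$-components therefore differ in more than $\kappa$ entries. By Lemma 3.2, the largest size $L_b$ of a pairwise $b$-separated family is at most $m^2$. The corresponding number $L_a$ is at most $m^2$ for the same reason.

The number of leaves is at most $L_aL_b$, as follows by induction on the tree. If the root branches by S2 into subtrees indexed by $j$, then $L_b=\sum_jL_b^{(j)}$ and $L_a=\max_jL_a^{(j)}$. The number of leaves is then at most $\sum_jL_a^{(j)}L_b^{(j)}\le L_aL_b$. The case of S3 is symmetric.

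Thus $|\mathcal L|\le m^4$ at all times. There are $O(B+m)$ sweeps, every stored entry has $O(B+m)$ digits, and each replacement takes polynomial time by Lemma 3.1. This proves the first assertion.

Finally, let $K=\lfloor(2-\sqrt2)m\rfloor$ and run TSDA for every pair with $s+t=K$. Condition (3.2) holds because $(m-s)^2+(m-t)^2\ge(2m-K)^2/2\ge m^2$. $\square$

**Remark 3.6.** In the uniqueness range $2(s+t)\le m$ one can take $\kappa=2t$. Both codes are then decoded within half their distance. The list never holds more than one pair, and only the Berlekamp–Massey algorithm is needed. In this range TSDA is an alternating iteration of the kind proposed in [23], with decoding in place of hard thresholding.

## 4. Multi-block splitting algorithm

Now let $A=[\Phi_c]_{c\in\mathcal C}$, where $\mathcal C\subseteq\{0,\dots,m-1,\infty\}$ has $p\ge2$ elements. A single cut no longer separates the blocks. When $p$ is large, there are also too many ways to distribute the sparsity among the blocks to try them all. We address both difficulties with a weight that treats all blocks alike.

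*Leading forms.* For $P=\sum_kP_kX^k\in\mathbb L[X]$ put $\nu(P)=\min_k(2v(P_k)-k)$. If $\nu(P)\ge N$, define

$$\operatorname{in}_NP=\sum_{k\equiv N\ (2)}\overline{\lambda^{-(N+k)/2}P_k}\;X^k\ \in\ R:=\mathbb F_m[X]/(X^m).$$

We identify a vector in $\mathbb L^m$ with its interpolating polynomial of degree less than $m$ at $0,\dots,m-1$. This defines $\nu$ and $\operatorname{in}_N$ for vectors.

*Block moments.* Put $W=\prod_{i<m}(X-i)$. From now on, column $j$ of $\Phi_\infty$ is rescaled to be $\lambda^{(m-1)/2}W/(X-j)$, which is a nonzero multiple of the $j$th spike. The number $B$ in (2.2) refers to this scaling. Let $\theta_{c,j}=\theta_j$ for finite $c$, and let $\theta_{\infty,j}=j$. Define

$$M_{c,k}(x)=\sum_jx_j\theta_{c,j}^k,\qquad \nu_c(x)=\min_{0\le k<m}\big(2v(M_{c,k}(x))+k\big).$$

The nodes of a block have distinct residues, so their Vandermonde matrix is invertible over $\mathcal O$. Hence a vector is determined by its moments, and

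$$v(x)=\min_{0\le k<m}v(M_{c,k}(x)).\tag{4.1}$$

For $0\le k<m$ we use the following elements of $R$:

$$E_{c,k}=\frac{X^k}{k!}\sum_{2i<m}\frac{c^iX^{2i}}{i!}\quad(c\ne\infty),\qquad E_{\infty,k}=X^{m-1-k}.$$

For each $c$ they form a basis of $R$, and $E_{c,k}$ is even or odd according to the parity of $k$.

*Thresholding.* Given $u\in\mathbb L^m$ and a level $N$, we compute $\mathcal T_{c,N}(u)$ by trying $\tau=0,1,\dots,(m-1)/2$ in turn. Put $h_\tau=\lfloor N/2\rfloor-\tau+1$ and start the trial with $z=0$.

(a) While $n=\min_{k<2\tau}v(M_{c,k}(u-z))$ is less than $h_\tau$, find the $\tau$-sparse digit vector $d$ with $M_{c,k}(d)\equiv\lambda^{-n}M_{c,k}(u-z)\pmod\lambda$ for $k<2\tau$, and add $\lambda^nd$ to $z$. Reject $\tau$ if there is no such $d$ or if $\|z\|_0>\tau$. Each pass increases $n$. For $\tau=0$ there are no passes.

(b) Accept $\tau$ if $2v(M_{c,k}(u-z))+k\ge N$ for all $2\tau\le k<m$.

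For the first accepted $\tau$, the output is the vector whose moments are those of $u$ for $k<2\tau$ and those of $z$ for $k\ge2\tau$.

The *multi-block splitting digit algorithm* (MSDA) also takes integers $\beta_c\ge0$. They assign part of the sparsity to particular blocks in advance, and they may all be zero when $K\le(m-1)/4$.

**MSDA.** Input $y$, $K$ and $\beta=(\beta_c)_{c\in\mathcal C}$.

- **S1** Set $N=-2B$ and $u_c=0$ for all $c$.
- **S2** Set $w_c=\mathcal T_{c,N}(u_c)$ for all $c$.
- **S3** Compute $\sigma=\operatorname{in}_N\big(y-\sum_c\Phi_cw_c\big)$. Split it as $\sigma=\sum_c\sigma_c$ by the procedure of Lemma 5.3, and write $\sigma_c=\sum_{k\equiv N\,(2)}d_{c,k}E_{c,k}$.
- **S4** Define the new $u_c$ by
$$M_{c,k}(u_c)=\Big(M_{c,k}(w_c)+d_{c,k}\lambda^{(N-k)/2}\Big)^{<\lceil(N+1-k)/2\rceil},$$
omitting the second summand when $N-k$ is odd. Increase $N$ by one. If $N<2B+m$, return to S2. Otherwise solve $Ax=y$ on the set $\{(c,j):v(u_{c,j})\le B\}$, provided that it has at most $K$ elements, and output the solution.

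A run is abandoned if one of its steps is undefined.

## 5. Analysis of MSDA

We first compute the leading form contributed by one block.

**Lemma 5.1.** *If $\nu_c(x)\ge N$, then $\nu(\Phi_cx)\ge N$ and*

$$\operatorname{in}_N(\Phi_cx)=\sum_{k\equiv N\ (2)}d_kE_{c,k},\qquad d_k=\overline{\lambda^{-(N-k)/2}M_{c,k}(x)}.$$

*Proof.* The map $\operatorname{in}_N$ is additive. If $\nu(P)\ge N$ and $\nu(Q)\ge N'$, then $\nu(PQ)\ge N+N'$ and $\operatorname{in}_{N+N'}(PQ)=\operatorname{in}_NP\cdot\operatorname{in}_{N'}Q$.

Reduction modulo $W$ preserves both the inequality $\nu\ge N$ and the value of $\operatorname{in}_N$. Indeed, a term $P_kX^k$ with $k\ge m$ contributes zero in $R$, and its replacement $P_kX^{k-m}(X^m-W)$ has strictly larger weight $\nu$. We may therefore compute with any interpolating polynomial of weight at least $N$.

For $c=0$, the vector $\Phi_0x$ is interpolated by $\sum_{k<m}\lambda^kM_k(x)\binom Xk$. Since $\nu\big(\binom Xk\big)=-k$ and $\operatorname{in}_{-k}\binom Xk=X^k/k!$, the formula follows.

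For other finite $c$, the vector $\Phi_cx$ is the entrywise product of $\Phi_0x$ and $(\zeta^{ci^2})_i$. We have

$$\zeta^{ci^2}\equiv\sum_{k<m}\lambda^k\binom{ci^2}{k}\pmod{\lambda^m}.$$

The polynomial $\lambda^k\binom{cX^2}{k}$ has weight at least zero, and its image under $\operatorname{in}_0$ is $c^kX^{2k}/k!$. The remainder is interpolated by a polynomial of degree less than $m$ with coefficients in $\lambda^m\mathcal O$, which has positive weight. Multiplying leading forms gives the formula.

For $c=\infty$, write $W=X^m+\omega_1X^{m-1}+\cdots$ with $\omega_i\in\mathbb Z$. The coefficient of $X^{m-1-k}$ in $\Phi_\infty x$ is

$$\lambda^{(m-1)/2}\big(M_{\infty,k}(x)+\omega_1M_{\infty,k-1}(x)+\dots+\omega_kM_{\infty,0}(x)\big).$$

The first moment here satisfies $2v\ge N-k$, and the others satisfy $2v>N-k$. This term therefore has weight at least $N$. It contributes $d_kX^{m-1-k}$ if $N-k$ is even, and zero otherwise. $\square$

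Fix a parity $\epsilon\in\{0,1\}$ and put $n=(m+1)/2-\epsilon$. The elements of $R$ with this parity have the basis $X^{\epsilon+2i}/i!$, $0\le i<n$. We identify $X^{\epsilon+2i}/i!$ with the linear functional on binary forms $Q(Y,Z)$ of degree $n-1$ that extracts the coefficient of $Y^iZ^{n-1-i}$. Put $\ell_c=Y-cZ$ and $\ell_\infty=Z$, and define

$$U_c(t)=\operatorname{span}\{E_{c,\epsilon+2l}:0\le l<t\},\qquad 0\le t\le n.$$

**Lemma 5.2.** *The space $U_c(t)$ consists of the functionals that vanish on all multiples of $\ell_c^t$. If $\sum_ct_c\le n$, then the sum of the spaces $U_c(t_c)$ is direct.*

*Proof.* Write $Q=\sum_iQ_iY^iZ^{n-1-i}$. For finite $c$, the element $(\epsilon+2l)!\,E_{c,\epsilon+2l}$ sends $Q$ to

$$\sum_{i\ge l}\frac{i!}{(i-l)!}c^{i-l}Q_i=\partial_Y^lQ(c,1).$$

The element $E_{\infty,\epsilon+2l}$ sends $Q$ to a nonzero multiple of $Q_{n-1-l}$. All factorials involved are invertible in $\mathbb F_m$, so the first assertion follows.

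The common kernel of the $U_c(t_c)$ consists of the multiples of $\prod_c\ell_c^{t_c}$. It has codimension $\sum_ct_c$, which proves the second assertion. $\square$

The codimension argument applies to binary forms of any degree. The next lemma is a version of the Prony–Sylvester method with multiplicities and erasures.

**Lemma 5.3.** *Let $\sigma=\sum_c\sigma_c$ with $\sigma_c\in U_c(t_c)$ and $\sum_ct_c=K$. Let $0\le\beta_c\le t_c$ and $g=\sum_c\beta_c$. If $2K-g\le n$, then the $\sigma_c$ can be computed in polynomial time from $\sigma$ and $\beta$, without knowing the $t_c$.*

*Proof.* Put $G=\prod_c\ell_c^{\beta_c}$. By linear algebra, find a nonzero form $\Lambda$ of least degree $d$ such that

$$\sigma(G\Lambda Q)=0\quad\text{for all forms }Q\text{ of degree }n-1-g-d.$$

(The only form of negative degree is zero.) Let $t_c'$ be the least integer with $t'_c\ge\beta_c$ and $\sigma_c\in U_c(t'_c)$. The form $\Lambda_*=\prod_c\ell_c^{t_c'-\beta_c}$ has the required property. Hence $d\le d_*:=\deg\Lambda_*\le K-g$. We show that $\Lambda$ is proportional to $\Lambda_*$. This is clear if $d_*=0$, so assume $d_*>0$.

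The forms $Q$ make up a space of dimension $n-g-d\ge d_*$. The functional $Q\mapsto\sigma_c(G\Lambda Q)$ vanishes on multiples of $\ell_c^{t'_c-\beta_c}$, and these functionals sum to zero. By the codimension argument of Lemma 5.2, each of them is zero.

Suppose that $\ell_c$ divides $\Lambda$ exactly $e<t'_c-\beta_c$ times. Then $G\Lambda Q$ is divisible by $\ell_c^{t'_c}$ exactly when $Q$ is divisible by $\ell_c^{t'_c-\beta_c-e}$. By counting dimensions, the forms $G\Lambda Q$ represent all multiples of $\ell_c^{\beta_c+e}$ modulo $\ell_c^{t'_c}$. It follows that $\sigma_c\in U_c(\beta_c+e)$, contrary to the choice of $t'_c$.

Thus $\Lambda_*$ divides $\Lambda$, and the two are proportional. Factoring $\Lambda$ gives the $t'_c$. Since $\sum_ct'_c\le K\le n$, Lemma 5.2 shows that the $\sigma_c$ are the unique solution of a linear system. $\square$

We next show that a nearly sparse vector contributes only its first few moments to the leading form.

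**Lemma 5.4.** *Suppose that $\nu_c(e)\ge N$ and that all but at most $r$ entries of $e$ satisfy $2v(e_j)>N-r$. Then $2v(M_{c,k}(e))+k>N$ for $r\le k<m$.*

*Proof.* Choose a monic $P\in\mathcal O[X]$ of degree $k$ that vanishes at the nodes of the exceptional entries. The sum $\sum_je_jP(\theta_{c,j})$ satisfies $2v>N-r\ge N-k$. It equals $M_{c,k}(e)$ plus an $\mathcal O$-combination of lower moments. Every lower moment satisfies $2v>N-k$, so $M_{c,k}(e)$ does too. $\square$

**Lemma 5.5.** *Let $x$ be $t$-sparse with $2t<m$, and let $\nu_c(x-u)\ge N$. Then $w=\mathcal T_{c,N}(u)$ is defined, $\nu_c(x-w)\ge N$, and $\operatorname{in}_N(\Phi_c(x-w))\in U_c(t)$, where $\epsilon$ is the parity of $N$.*

*Proof.* We first show that the trial $\tau=t$ would be accepted. For $k<2t$ we have

$$v(M_{c,k}(x-u))\ge\lceil(N-2t+1)/2\rceil=h_t.$$

Suppose that $\operatorname{supp}z\subseteq\operatorname{supp}x$, as is true initially. Then $x-z$ is $t$-sparse, so $\min_{k<2t}v(M_{c,k}(x-z))=v(x-z)$ by the distance of $\mathcal B_{2t}$. If the number $n$ in (a) is less than $h_t$, it therefore equals $v(x-z)$. The unique digit vector found in that pass is the residue of $\lambda^{-n}(x-z)$, so the inclusion of supports persists.

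The loop thus ends with $v(x-z)\ge h_t$. For $k\ge2t$ this gives $2v(M_{c,k}(x-z))+k\ge2h_t+2t>N$. Together with $\nu_c(x-u)\ge N$, it shows that (b) holds.

The first accepted trial therefore has $\tau\le t$. Let $z$ be its $\tau$-sparse vector. By (b), $\nu_c(w-u)\ge N$, and hence $\nu_c(x-w)\ge N$. By (a) and (4.1), $v(w-z)\ge h_\tau\ge h_t$.

Outside $\operatorname{supp}x\cup\operatorname{supp}z$, which has at most $2t$ elements, the entries of $x-w$ thus satisfy $2v\ge2h_t>N-2t$. By Lemma 5.4 with $r=2t$, only indices $k<2t$ contribute in Lemma 5.1. Those with the parity of $N$ are $\epsilon+2l$ with $l<t$. $\square$

These lemmas also give an uncertainty principle for many blocks. For two blocks it reduces to Tao's.

**Lemma 5.6.** *If $Ax=0$ with $x\ne0$, and $r_c=\|x_c\|_0$, then*

$$\sum_c\lceil r_c/2\rceil\ge\frac{m+3}2\qquad\text{or}\qquad\sum_c\lfloor r_c/2\rfloor\ge\frac{m+1}2.$$

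*In particular, any $(m+1)/2$ columns of $A$ are independent.*

*Proof.* By passing to a relation with the same or a smaller support, we may take $x$ over $\mathbb L$. Put $N=\min_c\nu_c(x_c)$. By Lemma 5.1, the forms $\operatorname{in}_N(\Phi_cx_c)$ sum to zero and are not all zero. By Lemma 5.4, they lie in $U_c(\lceil r_c/2\rceil)$ if $N$ is even, and in $U_c(\lfloor r_c/2\rfloor)$ if $N$ is odd. Lemma 5.2 gives the two alternatives. $\square$

**Theorem 5.7.** *Let $m$ be an odd prime, let $A$ consist of $p\ge2$ distinct blocks (1.2), and let $y\in\mathbb L^m$. For $K\le(m-1)/2$ put*

$$g=\max\{0,\ 2K-(m-1)/2\}.$$

*All complex $K$-sparse solutions of $Ax=y$ can be listed deterministically in time $\binom{p+g-1}{g}$ times a fixed polynomial in the input length. In particular:*

(i) *If $K\le(m+1)/4$, there is at most one such solution, and it is found in polynomial time for every $p\le m+1$.*

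(ii) *If $p$ is fixed, the time is polynomial for every $K\le(m-1)/2$.*

*Proof.* Run MSDA for each of the $\binom{p+g-1}{g}$ vectors $\beta$ with $\sum_c\beta_c=g$. Let $x^*$ be a $K$-sparse solution. Lemma 5.6 allows us to apply Lemma 3.4 to it. Choose integers $t_c\ge\|x_c^*\|_0$ with sum $K$. Since $g\le K$, some run has $\beta_c\le t_c$ for all $c$.

We claim that at each level $N$ of this run,

$$M_{c,k}(u_c)=M_{c,k}(x_c^*)^{<\lceil(N-k)/2\rceil}\qquad\text{for all }c,k.\tag{5.1}$$

For $N=-2B$ both sides vanish, because $v(x^*)\ge-B$.

Assume (5.1) at level $N$. Then $\nu_c(x_c^*-u_c)\ge N$. By Lemma 5.5, the errors $e_c=x_c^*-w_c$ satisfy $\nu_c(e_c)\ge N$ and $\operatorname{in}_N(\Phi_ce_c)\in U_c(t_c)$. The form $\sigma$ in S3 is the sum of these leading forms. For either parity we have $2K-g\le(m-1)/2\le n$, so Lemma 5.3 recovers every summand.

By Lemma 5.1, $d_{c,k}$ is then the residue of $\lambda^{-(N-k)/2}M_{c,k}(e_c)$. The update in S4 therefore gives (5.1) at level $N+1$ when $N-k$ is even. When $N-k$ is odd, the same conclusion holds because $2v\ge N-k$ already implies $2v\ge N+1-k$.

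At the final level $N=2B+m$, equations (5.1) and (4.1) give $v(x^*-u)>B$. By Lemma 3.4, the set selected in S4 is exactly $\operatorname{supp}x^*$, and the run outputs $x^*$.

This run has $4B+m$ iterations. By (5.1), the stored moments have $O(B+m)$ digits. Each thresholding trial makes $O(B+m)$ calls to the Berlekamp–Massey algorithm. The other steps are linear algebra and digit computations on data of polynomial length. The run thus obeys a fixed polynomial time bound, and we stop any run that exceeds this bound. Every output is a $K$-sparse solution by construction.

In case (i) we have $g\le1$, so there are at most $m+1$ runs. Uniqueness follows from Lemma 5.6, since $2K\le(m+1)/2$. In case (ii) there are at most $m^{p-1}$ runs. $\square$

**Remark 5.8.** The bound in (i) is the exact uniqueness threshold whenever $p\ge(m+3)/2$. The column $j=0$ of each block is an even function modulo $m$, and the even functions form a space of dimension $(m+1)/2$. Hence $(m+3)/2$ of these columns are dependent. If $K>(m+1)/4$, this dependency is the difference of two distinct $K$-sparse vectors with the same image.

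## 6. Applications

### 6.1. Larger fields and real orthogonal blocks

In the uniqueness ranges of Remark 3.6 and Theorem 5.7(i), the data need not lie in $\mathbb L$. Suppose that $y=\sum_l\eta_ly_l$, where the $\eta_l\in\mathbb C$ are linearly independent over $\mathbb L$ and the vectors $y_l\in\mathbb L^m$ are given. The span of a set of columns is defined by equations over $\mathbb L$. If it contains $y$, it therefore contains every $y_l$. We can decode the $y_l$ separately and combine the results.

This gives a result for real orthogonal blocks, the setting of [23].

**Corollary 6.1.** *Let $m=2n+1$ be prime, and let $\Psi=\frac2{\sqrt m}\big(\sin\frac{2\pi ij}m\big)_{1\le i,j\le n}$ be the orthogonal sine matrix. Given $y$ exactly over $\mathbb Q(\zeta,\sqrt{-1})$, any solution of $[I,\Psi]x=y$ with at most $n/2$ nonzero entries can be recovered in deterministic polynomial time.*

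*Proof.* Extend $y$ to an odd function modulo $m$. Each spike becomes two spikes, and each sine becomes a combination of two columns of $\Phi_0$. The extension thus has a representation in $[I,\Phi_0]$ with at most $n=(m-1)/2$ terms. Recover it by Remark 3.6, trying all pairs with $s+t=n$, and by the preceding paragraph. $\square$

The bound $n/2$ cannot be raised for unique recovery, since any $n+1$ columns are dependent.

Theorem 5.7(i) also applies, for $m\ge5$, to the Alltop time–frequency dictionary used in radar [15]. Its columns $(\zeta^{(i-a)^3+bi})_i$ become scalar multiples of the chirps (1.2) when row $i$ is multiplied by $\zeta^{-i^3}$.

### 6.2. Sparse interpolation with errors

**Theorem 6.2.** *Let $t\ge1$ and $s\ge0$, and let $q\ge2s+2t$ be prime. Let $f\in\mathbb Q[X]$ have degree less than $q$ and at most $t$ terms. Suppose that we are given the values $f((1+q)^i)$, $0\le i<2s+2t$, with at most $s$ of them replaced by arbitrary rationals. Then $f$ can be recovered deterministically in time polynomial in $q$ and the input length.*

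*Proof.* In Sections 2 and 3, replace $\mathbb L$ by $\mathbb Q$, $v$ by the $q$-adic valuation, $\lambda$ by $q$ and $\zeta$ by $1+q$. The residue field is $\mathbb F_q$. Let $m=2s+2t$, and let $\Phi_0=((1+q)^{ij})$ with $0\le i<m$ and $0\le j<q$. The data are $y=a+\Phi_0b$, where $a$ is the error vector and $b$ is the coefficient vector of $f$.

We still have $\bar\theta_j=j$ and (2.1). The codes $\mathcal B_\kappa$ and $\mathcal A_\kappa$ now have lengths $q$ and $m\le q$, and their redundancies are still $\kappa$ and $m-\kappa$. The proofs of Lemmas 3.3 and 3.4 carry over, and $B$ is polynomial in $q$ and the input length.

Run TSDA with $\kappa=2t$. By Lemma 3.1, each step has at most one admissible digit vector, which is found in polynomial time. The induction in the proof of Theorem 3.5 shows that the algorithm outputs $(a,b)$. $\square$

No smaller fixed set of evaluation points suffices. Given $2s+2t-1$ points, some nonzero polynomial of degree less than $2t$ vanishes at $2t-1$ of them. It is the difference of two polynomials with at most $t$ terms each. Their value vectors differ in at most $2s$ places, so $s$ errors in each can make them equal.

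## 7. Conclusions

For exact cyclotomic data in odd prime dimension, splitting and alternating solve the sparse representation problem at linear sparsity in polynomial time. The guarantee passes the uniqueness threshold for spikes and sines, and it equals that threshold for the full dictionary of spikes and chirps.

The algorithms use the arithmetic representation of the input, whereas ProSparse works directly with complex numbers. They give no Euclidean error bound. In fact, even in prime dimension there are vectors nearly supported on about $\sqrt m$ points in both time and frequency [3], so the systems considered here can be badly conditioned. Two questions remain open: whether linear sparsity can be reached with field operations and zero tests alone, and whether the constant $2-\sqrt2$ can be increased.
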